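\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Typ}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qinit}{q_{\mathsf{init}}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\rec}{\mathsf{recall}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\meet}{\mathsf{meet}}

\title{A Sharp Threshold for Learning Random DFAs from Uniform Positive Examples, Attained by Word Counting}
\author{Claude}
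\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two criteria have been proposed for choosing an $n$-state DFA that accepts a set of positive examples: minimize its language for inclusion, or minimize the number of words that it accepts up to some length $h$. We ask whether these criteria recover the automaton that produced the examples, and how many examples this takes. We consider a fixed alphabet of $\sigma\ge2$ letters, examples drawn uniformly from the accepted words of length at most $h$, and any $h\ge(1+c)\log_\sigma n$, where $c>0$ is constant. For a random target with about $n$ accessible states, each final with constant probability $\rho$, we prove an all-or-nothing transition at $(\sigma-1)\,n\ln n/\ln(1/\rho)$ examples, as $n\to\infty$. Below this threshold, the output of every learner is asymptotically uncorrelated with the target. Above it, word counting has precision and recall tending to one. We deduce that word counting also has the optimal worst-case sample complexity, including the leading constant, for every fixed accuracy. In contrast, for $h=2n-2$, a language-minimal DFA may do no better than the trivial one even with $\exp(n^{1/3})$ examples. For $\rho=1/2$, the same threshold governs learning from uniform labeled examples. The proofs rest on a rigidity theorem: any function that is noticeably correlated with a typical DFA determines almost all of its description.
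\end{abstract}

\section{Introduction}

A system that can only be observed shows us behaviors that it has, and never behaviors that it lacks. A deterministic finite automaton (DFA) that models such a system must therefore be inferred from a set $\Pos$ of positive examples. Gold \cite{Gold} showed that the regular languages cannot be identified in the limit from such data. The obstacle is that no example ever refutes a hypothesis that is too general, so some further principle has to choose among the DFAs that accept $\Pos$.

Avellaneda and Petrenko \cite{AP} fix a bound $n$ on the number of states and ask for a DFA whose language is minimal for inclusion. The symbolic algorithm of Roy et al.\ \cite{Roy} solves this task with a SAT solver. Bordais and Neider \cite{BN} propose to minimize instead the number of accepted words of length at most $2n-2$. They prove that this \emph{word-counting} criterion implies language minimality, and that the associated decision problem is NP-complete. They test it on words sampled from random DFAs, and conclude by calling for a better understanding of how the two criteria are related.

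Both criteria are stated in terms of the sample alone. The purpose of learning, however, is to describe the system behind the sample. Does the selected DFA resemble that system? How many examples are needed before it does? Could another criterion manage with fewer, and would negative examples help? These questions also decide whether word counting is only a means of finding a language-minimal DFA, or a better goal in its own right.

\paragraph{Our contributions.}
We answer these questions asymptotically, over a fixed alphabet of size $\sigma\geq2$, when the examples are drawn uniformly from the words of length at most $h$ that the target accepts. The length $h$ may be $2n-2$, or any other value that is at least $(1+c)\log_\sigma n$. We measure a hypothesis by its \emph{overlap} with the target, which is the smaller of its precision and its recall on the words of length at most $h$.

Our main result (Theorem~\ref{thm:main}) concerns a random target with $(1-o(1))n$ accessible states, each final with probability $\rho$. The DFA that accepts everything has overlap $\rho+o(1)$ with it. Let
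\[
m^*:=\frac{(\sigma-1)\,n\ln n}{\ln(1/\rho)},
\]
and fix $\gamma>0$. With $(1-\gamma)m^*$ examples, no learner exceeds overlap $\rho+o(1)$, whatever its running time and the form of its output. With $(1+\gamma)m^*$ examples, word counting reaches overlap $1-o(1)$. A penalized form of word counting does so as well, without being told $n$.

Three further results follow. First, for worst-case $n$-state targets and fixed $\varepsilon$, the number of examples needed for overlap $1-\varepsilon$ is asymptotic to $(\sigma-1)n\ln n/\ln\frac1{1-\varepsilon}$, and word counting attains it (Theorem~\ref{thm:worst}). Second, language minimality gives no such guarantee. For random targets, $h=2n-2$, and between $n^2$ and $\exp(n^{1/3})$ examples, some language-minimal DFA has overlap at most $\rho+o(1)$ (Theorem~\ref{thm:incl}). Third, for $\rho=1/2$, learning from uniform \emph{labeled} examples has an all-or-nothing transition at the same point $m^*$ (Theorem~\ref{thm:labeled}). For such targets, the absence of negative examples costs nothing to first order.

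The main technical step is a rigidity theorem (Theorem~\ref{thm:rigid}). There are $n^{(\sigma-1+o(1))n}$ languages with $n$ states, but a bounded function on words has constant correlation with only $n^{o(n)}$ typical ones. All our results concern the number of examples and approximate recovery. We make no claim about running time.

\paragraph{Related work.}
The preference for the smallest consistent hypothesis under random positive examples is known as the size principle \cite{TG}; see also \cite{Mug}, and see \cite{DDS} for learning Boolean functions from uniform positive examples. The upper bound in Theorem~\ref{thm:worst} is the standard Occam argument \cite{BEHW}, and our penalty is an instance of minimum description length \cite{BC}. What is new are the matching lower bounds and the jump to overlap $1-o(1)$: at $m^*$ examples, the Occam argument yields only the trivial overlap $\rho$. Counting accepted words was also used in \cite{GGS} to approximate a regular language within a state budget.

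The VC dimension of $n$-state DFAs is $(\sigma-1+o(1))n\log_2n$ \cite{IT}. This determines the labeled sample complexity up to constant factors for worst-case targets and distributions, but gives no lower bound for random targets or uniform words. Random targets go back to Trakhtenbrot and Barzdin \cite{TB}, who learn them from complete samples. Lang \cite{Lang} observed an abrupt onset of generalization in experiments with sparse uniform samples, and the Abbadingo competition \cite{LPP} was built on this setting, with words of length about $2\log_2n$. Up to details of how the instances are generated, Theorem~\ref{thm:labeled} covers it. To our knowledge, the location of the information-theoretic threshold had not been proved. Cheng \cite{Cheng} recently gave a polynomial-time learner for random automata from labeled words, which addresses the complementary question of running time.

All-or-nothing transitions are known in sparse regression and related models \cite{RXZ,NZ}. Our proof borrows the recognition of a state by the labels near it from \cite{TB,FKRRSS}, and the argument behind the Johnson bound from coding theory.

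\section{Definitions and notations}

\paragraph{Alphabet and automata.}
We fix an alphabet $\Sigma$ of size $\sigma\ge2$. A DFA is a tuple $\A=(Q,\Sigma,\qinit,\delta,F)$ with a total transition function, and its size is $|\A|:=|Q|$. We write $q\cdot w$ for the state reached from $q$ by the word $w$, and $\Lan(\A)$ for the language of $\A$. The \emph{accessible part} of $\A$ is its restriction to the states reachable from $\qinit$. Given a length $h$, we let $\Lan_h(\A):=\Lan(\A)\cap\Sigma^{\le h}$ and $U:=|\Sigma^{\le h}|$.

\paragraph{The two criteria.}
As in \cite{BN}, $\Rec(\Pos,n)$ is the set of DFAs $\A$ with $|\A|\le n$ and $\Pos\subseteq\Lan(\A)$. A member of this set is \emph{language-minimal} if no member has a strictly smaller language. It is \emph{count-minimal} if it minimizes $|\Lan_h(\A)|$.

\paragraph{Learning from uniform positive examples.}
The \emph{target} is a DFA $\B$, and we always write $L:=\Lan_h(\B)$. A \emph{sample} consists of $m$ independent uniform elements of $L$, and $\Pos$ is the set of these words. (If $L$ is empty, which will have vanishing probability, any convention may be used.) A \emph{learner} is an arbitrary, possibly randomized, map from samples to subsets of $\Sigma^{\le h}$. It may depend on all numerical parameters.

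\begin{definition}
The \emph{recall} and the \emph{overlap} of a set $H\subseteq\Sigma^{\le h}$ are
\[
\rec(H):=\frac{|H\cap L|}{|L|}\qquad\text{and}\qquad\ov(H):=\frac{|H\cap L|}{\max(|H|,|L|)}.
\]
For a language or a DFA, these refer to its words of length at most $h$.
\end{definition}

For non-empty $H$, the quantity $1-\ov(H)$ is the total variation distance between the uniform distributions on $H$ and on $L$.

\paragraph{Random targets.}
Fix $\rho\in(0,1)$. The \emph{random target} has states $1,\dots,N$ and initial state $1$. Each transition leads to a uniform state, each state is final with probability $\rho$, and all these choices are independent. Let $\nu\in(1/2,1)$ be the positive solution of $1-e^{-\sigma\nu}=\nu$. The number of accessible states, centered at $\nu N$ and divided by $\sqrt N$, converges in distribution to a Gaussian law \cite{Grusho,CN}.

We fix $c>0$, and take all limits along a sequence of triples $(N,n,h)$ with $N\to\infty$ and
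\begin{equation}\label{eq:regime}
\nu N+N^{2/3}\le n\le(\nu+o(1))N,\qquad h\ge(1+c)\log_\sigma n.
\end{equation}
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. Thus, w.h.p., the random target has between $(1-o(1))n$ and $n$ accessible states. Finally, we let
\[
I:=(\sigma-1)\,n\ln n,\qquad m^*:=\frac{I}{\ln(1/\rho)},\qquad\len(k):=(\sigma-1)\,k\ln k+3k.
\]
Note that $\len(n)=(1+o(1))I$.

\section{The number of examples needed to learn a DFA}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider the random target under \eqref{eq:regime}, and fix $\gamma,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[a)] If $m\le(1-\gamma)m^*$, then the output $H$ of any learner satisfies w.h.p.
\[
\bigl|\,|H\cap L|-\rho|H|\,\bigr|\le\varepsilon U\qquad\text{and}\qquad\ov(H)\le\rho+\varepsilon.
\]
\item[b)] If $m\ge(1+\gamma)m^*$, then w.h.p.\ every count-minimal DFA in $\Rec(\Pos,n)$ has overlap at least $1-\varepsilon$.
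\item[c)] Fix $\lambda\in(1,1+\gamma)$. If $m\ge(1+\gamma)m^*$, then w.h.p.\ the same holds for every DFA $\A$ that minimizes $m\ln|\Lan_h(\A)|+\lambda\,\len(|\A|)$ among the DFAs of any size that accept $\Pos$.
\end{enumerate}
\end{theorem}

By varying $\rho$, we will see that random targets are asymptotically the hardest ones. This gives the worst-case sample complexity.

\begin{theorem}\label{thm:worst}
Fix $\gamma,\varepsilon\in(0,1)$, let $n\to\infty$ with $h\ge(1+c)\log_\sigma n$, and let $m_\varepsilon:=I/\ln\frac1{1-\varepsilon}$. Consider all targets with at most $n$ states and $L\ne\emptyset$.
\begin{enumerate}
\item[a)] If $m\ge(1+\gamma)m_\varepsilon$ and $n$ is large enough, then for each target, with probability at least $1-1/n$, every count-minimal DFA in $\Rec(\Pos,n)$ has overlap at least $1-\varepsilon$.
\item[b)] If $m\le(1-\gamma)m_\varepsilon$, then for each learner there is a target on which it reaches overlap $1-\varepsilon$ with probability $o(1)$.
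\end{enumerate}
\end{theorem}

For $h=2n-2$, count-minimal DFAs are language-minimal \cite{BN}. The next theorem shows that this is not the reason why they generalize.

\begin{theorem}\label{thm:incl}
Consider the random target under \eqref{eq:regime}, with $h=2n-2$ and $n^2\le m\le\exp(n^{1/3})$. For each fixed $\varepsilon>0$, w.h.p.\ some language-minimal DFA in $\Rec(\Pos,n)$ has overlap at most $\rho+\varepsilon$.
\end{theorem}

Last, we compare with labeled data. A \emph{labeled sample} consists of $m$ independent uniform words of $\Sigma^{\le h}$, each given with its membership in $L$. The \emph{error} of $H$ is $|H\triangle L|/U$.

\begin{theorem}\label{thm:labeled}
Consider the random target under \eqref{eq:regime} with $\rho=1/2$, so that $m^*=(\sigma-1)n\log_2n$. Fix $\gamma,\varepsilon\in(0,1)$. If $m\le(1-\gamma)m^*$, then any learner given a labeled sample has w.h.p.\ error at least $1/2-\varepsilon$. If $m\ge(1+\gamma)m^*$, then w.h.p.\ every DFA with at most $n$ states that is consistent with the labeled sample has error at most $\varepsilon$.
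\end{theorem}

The positive statements all use the following standard form of Occam's razor. For a regular language $K$, let $\|K\|$ be the size of its minimal DFA. The \emph{weight} of a family of regular languages is the sum of $e^{-\len(\|K\|)}$ over its members $K$.

\begin{lemma}\label{lem:occam}
The family of all regular languages has weight at most $1$. Moreover, fix a target with $L\neq\emptyset$, a family of weight at most $W$, and $\beta>0$. With probability at least $1-\beta$, every member $K$ of the family that contains $\Pos$ satisfies
\[
m\ln(1/\rec(K))\le\len(\|K\|)+\ln(W/\beta).
\]
\end{lemma}

\begin{proof}
A minimal DFA of size $k$ has $(k-1)!$ distinct copies on $\{1,\dots,k\}$ with initial state $1$. So at most $k^{\sigma k}2^k/(k-1)!\le k(2e)^kk^{(\sigma-1)k}$ languages have $\|K\|=k$, and the total weight is at most $\sum_kk(2e^{-2})^k\le1$. A language that violates the inequality contains $\Pos$ with probability $\rec(K)^m<\beta e^{-\len(\|K\|)}/W$. A union bound concludes.
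\end{proof}

\section{Random DFAs are rigid}

For a state $q$ of the target $\B$, let $f(q):=1-\rho$ if $q$ is final, and $f(q):=-\rho$ otherwise. Let $f_\B(w):=f(\qinit\cdot w)$. For $g\colon\Sigma^{\le h}\to[-1,1]$, we define
\[
\corr(g,\B):=\frac1U\sum_{w\in\Sigma^{\le h}}g(w)f_\B(w),\qquad\text{so that}\qquad\corr(\one_H,\B)=\frac{|H\cap L|-\rho|H|}{U}.
\]
The probability of guessing a typical target exactly is about $e^{-I}$. The theorem below says that guessing anything correlated with it is hardly easier.

\begin{theorem}\label{thm:rigid}
Consider the random target under \eqref{eq:regime}, and fix $\theta\in(0,1)$. For $N$ large enough, there is a set $\Typ$ of targets with $\Pr[\B\in\Typ]\ge1-\theta$ such that, for every $g\colon\Sigma^{\le h}\to[-1,1]$,
\[
\Pr[\B\in\Typ\text{ and }\corr(g,\B)\ge\theta]\le e^{-(1-\theta)I}.
\]
\end{theorem}

The set $\Typ$ cannot be omitted. All states are final with probability $\rho^N$, which is far larger than $e^{-I}$, and the target is then correlated with a constant function. We therefore use an encoding argument instead of a concentration inequality. It has four steps.
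\begin{enumerate}
\item It suffices to treat functions $g$ computed by a DFA $\A$ with at most $N$ states.
\item We run $\A$ and $\B$ on one random word. The correlation still to be expected is a martingale, so it is nearly constant on some short time window close to the end of the word.
\item In this window, each state of $\A$ is correlated with few states of $\B$. The graph of correlated pairs, with the names of the states of $\B$ erased, can thus be written with $o(N\log N)$ bits.
\item The erased names can be recovered, because a state is recognized by the labels near it. By expansion, the graph then reveals almost all transitions of $\B$.
\end{enumerate}

\paragraph{Typical targets.}
We let
\[
T:=\lceil(\ln\ln N)^2\rceil,\qquad s_0:=\lfloor(1+c/2)\log_\sigma N\rfloor,\qquad\kappa:=\rho(1-\rho).
\]
For states $q,q'$ of $\B$, let $\meet_r(q,q')$ be the fraction of words $v\in\Sigma^r$ with $q\cdot v=q'\cdot v$. It is non-decreasing in $r$. A state $q$ is \emph{ordinary} if
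\[
\meet_{T^2}(q,q')\le\tfrac12\ \text{ for all }q'\ne q,\qquad\text{and}\qquad\sum_{q'}\meet_{T^2}(q,q')\le T^8.
\]
We write $B_t$ for the state of $\B$ after reading $t$ independent uniform letters. In the next definition, $\B$ is fixed and only the letters are random.

\begin{definition}\label{def:typical}
A target with $N$ states is \emph{$(\alpha,R,\eta)$-typical} if the following conditions hold.
\begin{enumerate}
\item[(T1)] Its number of accessible states is within $N^{2/3}$ of $\nu N$.
\item[(T2)] For all states $q,q'$, all $r$ with $T\le r\le T^2$, and $v$ uniform in $\Sigma^r$,
\[
|\E_vf(q\cdot v)|\le\eta\qquad\text{and}\qquad\bigl|\E_v[f(q\cdot v)f(q'\cdot v)]-\kappa\,\meet_r(q,q')\bigr|\le\eta.
\]
\item[(T3)] For all $t\ge s_0$, the states $B_t,\dots,B_{t+2T}$ are all ordinary with probability at least $1-\eta$.
\item[(T4)] For all $t\ge s_0$ and all sets $S$ with $\Pr[B_t\in S]\ge\alpha$, at least $(\nu-\alpha)N$ states are reachable from $S$ by words of length at most $R$.
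\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:typical}
For each $\alpha\in(0,1/4)$, there are a constant $R$ and a sequence $\eta=\eta(N)\to0$ such that, for $N$ large enough, the random target is $(\alpha,R,\eta)$-typical with probability at least $1-\alpha$.
\end{proposition}

This proposition is proved in Appendix~\ref{app:typical}. The rest of the argument uses only (T1)--(T4).

\paragraph{Decoding a target from a correlated DFA.}
The following lemma carries out Steps 2, 3 and 4.

\begin{lemma}\label{lem:decode}
Fix $\tau\in(0,1)$, let $\alpha:=\tau/4$, and fix a constant $R$ and a sequence $\eta\to0$. The following holds for $N$ large enough. Let $\A$ be a DFA with at most $N$ states and initial state $p_0$, let $g$ map its states to $[-1,1]$, and let $\ell\ge s_0+T^2$. Then the $(\alpha,R,\eta)$-typical targets $\B$ with
\[
\E_{w\in\Sigma^\ell}\,[g(p_0\cdot w)f_\B(w)]\ge\tau
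\]
have at most $N^{3\sigma\alpha N}$ different accessible parts, up to isomorphism.
\end{lemma}

\begin{proof}
Fix such a target $\B$. We construct a short description from which, knowing $\A$, one can rebuild its accessible part.

\emph{Choosing a window.} Let $w$ be uniform in $\Sigma^\ell$, and let $A_t,B_t$ be the states of $\A,\B$ after its first $t$ letters. Define
\[
x_t(p,q):=\E_{v\in\Sigma^{\ell-t}}[g(p\cdot v)f(q\cdot v)]\qquad\text{and}\qquad X_t:=x_t(A_t,B_t).
\]
Then $(X_t)$ is a martingale with $|X_t|\le1$ and $\E X_t\ge\tau$. The interval $[\ell-T^2,\ell-T]$ contains $\lfloor(T-1)/2\rfloor\ge T/3$ consecutive windows of length $2T$. Martingale increments are orthogonal, so one of these windows, say $[t,t+2T]$, satisfies $\E(X_{t+2T}-X_t)^2\le3/T$. We fix this $t$, and note that $t\geq s_0$. Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\Pr\Bigl[\max_{0\le i\le2T}|X_{t+i}-X_t|\ge\tau/4\Bigr]\le\frac{48}{\tau^2T}.
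\end{equation}

\emph{Heavy nodes.} A \emph{node} is a triple $(i,p,q)$, where $0\le i\le2T$, $p$ is a state of $\A$, and $q$ is an accessible state of $\B$. We call $q$ the \emph{name} of the node. For $i<2T$, the letter $a$ leads from this node to $(i+1,p\cdot a,q\cdot a)$. The node is \emph{heavy} if $q$ is ordinary and $x_{t+i}(p,q)\ge\tau/4$.

Fix $(i,p)$, and let $S$ be the set of names of the heavy nodes $(i,p,q)$. The length $r:=\ell-t-i$ lies between $T$ and $T^2$. By Cauchy--Schwarz, (T2), and the definition of ordinary states,
\[
\Bigl(\frac{\tau|S|}4\Bigr)^2\le\Bigl(\E_{v\in\Sigma^r}\Bigl[g(p\cdot v)\sum_{q\in S}f(q\cdot v)\Bigr]\Bigr)^2\le\sum_{q,q'\in S}\E_v[f(q\cdot v)f(q'\cdot v)]\le T^8|S|+\eta|S|^2.
\]
Hence $|S|\le D:=T^9$ for $N$ large enough.

\emph{The table.} For each $(i,p)$, number the heavy nodes $(i,p,q)$ arbitrarily. For each of them, record whether $q$ is final. Record also, for each letter $a$, the number of its $a$-successor in the list for $(i+1,p\cdot a)$, or a blank if it has no heavy $a$-successor. The names are not recorded. The number of possible tables is at most
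\[
\bigl(1+2(D+1)^\sigma\bigr)^{(2T+1)ND}\le\exp(O(NT^{11}))=N^{o(N)}.
\]

\emph{Recovering the names.} A word is \emph{safe} from a node if its path from that node visits only heavy nodes, including the first and the last. A node $(i,p,q)$ with $i\le T$ is \emph{clear} if at least a fraction $1-\kappa/8$ of $\Sigma^T$ is safe from it. Given $\A$ and the table, one can tell which words are safe from a heavy node, and hence which nodes are clear. For a safe word $v$, one can also tell whether $q\cdot v$ is final.

We claim that two clear nodes have the same name if and only if these answers agree on all $v\in\Sigma^T$ that are safe from both. One direction is immediate. Suppose that the names $q,q'$ differ. They are ordinary, so by (T2) the fraction of $v\in\Sigma^T$ for which exactly one of $q\cdot v$ and $q'\cdot v$ is final equals
\[
\E_v\bigl(f(q\cdot v)-f(q'\cdot v)\bigr)^2\ge2\kappa-2\kappa\,\meet_T(q,q')-4\eta\ge\kappa-4\eta>\kappa/4.
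\]
Some such $v$ is therefore safe from both nodes, which proves the claim.

Thus the table determines the partition of the clear nodes by name. We identify each class with the corresponding state of $\B$. Call a state \emph{revealed} if it names a clear node all of whose $\sigma$ successors are clear. The table determines all transitions leaving revealed states.

\emph{Almost all states are revealed.} Let $\eta':=\eta+48/(\tau^2T)$, which tends to $0$. Call a node $(0,p,q)$ a \emph{root} if at least a fraction $1-\sqrt{\eta'}$ of $\Sigma^{2T}$ is safe from it. Since $X_t\le1$ and $\E X_t\ge\tau$, we have $\Pr[X_t\ge\tau/2]\ge\tau/2$. By \eqref{eq:doob} and (T3), the probability that $X_t\ge\tau/2$ and that the next $2T$ letters are not safe from $(0,A_t,B_t)$ is at most $\eta'$. These letters are independent of the first $t$ letters. By Markov's inequality, $(0,A_t,B_t)$ is a root with probability at least $\tau/2-\sqrt{\eta'}\ge\alpha$.

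Consider the node reached from a root by a word $u$ with $|u|\le R+1\le T$. If $v\in\Sigma^T$ is not safe from this node, then no extension of $uv$ is safe from the root. The fraction of such $v$ is thus at most $\sigma^{R+1}\sqrt{\eta'}\le\kappa/8$, so the node is clear. It follows that every state reachable in at most $R$ steps from the name of a root is revealed. By (T4), at least $(\nu-\alpha)N$ states are revealed. By (T1), at most $2\alpha N$ accessible states are not.

\emph{Counting.} We complete the table with the number of accessible states, the initial state, the set of final states, and the at most $2\sigma\alpha N$ transitions leaving states that are not revealed. This determines the accessible part of $\B$ up to isomorphism. The number of descriptions is at most $N^{o(N)}\cdot N^2\cdot2^N\cdot N^{2\sigma\alpha N}\le N^{3\sigma\alpha N}$.
\end{proof}

It remains to pass from DFAs to arbitrary functions.

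\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\tau:=\theta^2/8$ and $\alpha:=\tau/4$. Let $\Typ$ be the set of $(\alpha,R,\eta)$-typical targets, with $R$ and $\eta$ given by Proposition~\ref{prop:typical}. Choose a constant $J$ with $\sigma^{-J}\le\theta/2$, and write $\langle g,g'\rangle_\ell$ for the mean of $gg'$ on $\Sigma^\ell$. The words shorter than $h-J$ form at most a fraction $\sigma^{-J}$ of $\Sigma^{\le h}$. So $\corr(g,\B)\ge\theta$ implies $\langle g,f_\B\rangle_\ell\ge\theta/2$ for some $\ell$ with $h-J\le\ell\le h$. By \eqref{eq:regime}, all these lengths are at least $s_0+T^2$ for $N$ large enough.

Fix such an $\ell$. Among the targets in $\Typ$ with $\langle g,f_\B\rangle_\ell\ge\theta/2$, choose one for each accessible part that occurs, up to isomorphism. Let $f_1,\dots,f_M$ be their functions $f_\B$, and suppose that $M\geq1$. By Cauchy--Schwarz,
\[
2\tau M^2=(\theta M/2)^2\le\Bigl\langle g,\sum_if_i\Bigr\rangle_\ell^2\le\sum_{i,j}\langle f_i,f_j\rangle_\ell.
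\]
Each term is at most $1$. Hence, for some $i$, at least $\tau M$ indices $j$ satisfy $\langle f_i,f_j\rangle_\ell\ge\tau$. The function $f_i$ is computed by a DFA with $N$ states, so Lemma~\ref{lem:decode} gives $\tau M\le N^{3\sigma\alpha N}$.

A given accessible DFA with $k$ states has at most $N^k$ embeddings into $\{1,\dots,N\}$, and each prescribes $\sigma k$ transitions. It is thus isomorphic to the accessible part of the random target with probability at most $N^{-(\sigma-1)k}$. By (T1), the probability in the theorem is at most
\[
\frac{J+1}{\tau}\,N^{3\sigma\alpha N}\,N^{-(\sigma-1)(\nu N-N^{2/3})}.
\]
We have $I=(1+o(1))(\sigma-1)\nu N\ln N$ and $3\sigma\alpha<\theta(\sigma-1)\nu$. So this is at most $e^{-(1-\theta)I}$ for $N$ large enough.
\end{proof}

\section{From rigidity to the thresholds}

In this section, $\theta>0$ is a small constant and $\Typ$ is the set constructed above. We prove each statement about the random target with failure probability at most $\theta+o(1)$, for every small enough $\theta$. The statement then holds w.h.p.

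Let $\B\in\Typ$. By (T1), its accessible part belongs to $\Rec(\Pos,n)$. By (T2), applied to the last $T$ letters, the following holds:
\begin{equation}\label{eq:density}
\text{from each state and for each $r\ge T$, the accepted fraction of $\Sigma^r$ is within $\eta$ of $\rho$.}
\end{equation}
In particular, $|L|=(\rho+o(1))U\ge\rho U/2$. We call a set $H\subseteq\Sigma^{\le h}$ \emph{close} if $\corr(\one_H,\B)\ge\theta$, and we use the same term for languages and DFAs. If $H$ is not close, then $|H\cap L|\le\rho|H|+\theta U$, and so
\begin{equation}\label{eq:far}
\rec(H)\le\rho\,\frac{|H|}{|L|}+\frac{2\theta}\rho\qquad\text{and}\qquad\ov(H)\le\rho+\frac{2\theta}\rho.
\end{equation}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}a)]
Consider the event that $\B\in\Typ$ and $|\corr(\one_H,\B)|\ge\theta$. Suppose first that the learner is given $m$ uniform words of $\Sigma^{\le h}$, drawn independently of $\B$. Its output $H$ is then independent of $\B$. By Theorem~\ref{thm:rigid} with $g=\pm\one_H$, the event has probability at most $2e^{-(1-\theta)I}$.

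For each $\B\in\Typ$, any tuple of words is at most $(U/|L|)^m$ times more likely under the true sampling than in this experiment. For $\theta<\gamma$, the true probability of the event is therefore at most
\[
2(\rho-o(1))^{-m}e^{-(1-\theta)I}\le2e^{-(\gamma-\theta-o(1))I}=o(1).
\]
Both conclusions follow, using \eqref{eq:far}, once $2\theta/\rho\le\varepsilon$.
\end{proof}

\subsection{Above the threshold}

Rigidity implies that close languages have a very small total weight. For them, Occam's razor improves by almost the whole description length of the target.

\begin{lemma}\label{lem:key}
For any $m\geq 1$, with probability at least $1-\theta-o(1)$, we have $\B\in\Typ$ and every DFA $\A$ that accepts $\Pos$ satisfies
\begin{align}
m\ln(1/\rec(\A))&\le\len(|\A|)+\theta I,\label{eq:all}\\
m\ln(1/\rec(\A))&\le\len(|\A|)-(1-3\theta)I\qquad\text{if $\A$ is close.}\label{eq:close}
\end{align}
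\end{lemma}

\begin{proof}
Let $W(\B)$ be the weight of the family of close regular languages. The total weight is at most $1$, so Theorem~\ref{thm:rigid} gives $\E[\one_{\B\in\Typ}W(\B)]\le e^{-(1-\theta)I}$. By Markov's inequality, with probability at least $1-\theta-e^{-\theta I}$, we have $\B\in\Typ$ and $W(\B)\le e^{-(1-2\theta)I}$. For each such $\B$, apply Lemma~\ref{lem:occam} with $\beta=e^{-\theta I}$, once to all regular languages and once to the close ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b)]
Assume the conclusion of Lemma~\ref{lem:key}, and let $\A$ be count-minimal. Then $|\Lan_h(\A)|\le|L|$, so $\ov(\A)=\rec(\A)$. If $\A$ is not close, then \eqref{eq:far} and \eqref{eq:all} give
\[
m\ln\frac1{\rho+2\theta/\rho}\le(1+\theta+o(1))I.
\]
For small $\theta$, this contradicts $m\ln(1/\rho)\ge(1+\gamma)I$. So $\A$ is close, and \eqref{eq:close} gives $\ln(1/\ov(\A))\le4\theta I/m\le4\theta\ln(1/\rho)$. For small $\theta$, we obtain $\ov(\A)\ge1-\varepsilon$.
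\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}c)]
Assume again the conclusion of Lemma~\ref{lem:key}. The implicit constants below depend only on $\lambda$ and $\rho$, and we note that $I=O(m)$. For a minimizer $\A$, let
\[
x:=\len(|\A|),\qquad r:=\rec(\A),\qquad s:=|\Lan_h(\A)|/|L|.
\]
Then $r\le s$ and $\ov(\A)=\min(r,r/s)$. Comparing $\A$ with the accessible part of $\B$ gives
\begin{equation}\label{eq:score}
m\ln s+\lambda x\le\lambda\,\len(n)\le\lambda(1+\theta)I.
\end{equation}
Adding \eqref{eq:all} and \eqref{eq:score}, we get
\begin{equation}\label{eq:sum}
0\le m\ln(s/r)\le(\lambda+O(\theta))I-(\lambda-1)x.
\end{equation}
Thus $x=O(I)$, and by \eqref{eq:all}, $r$ is at least a positive constant that does not depend on $\theta$. If $\A$ is not close, then \eqref{eq:far} gives $\rho s\ge(1-O(\theta))r$, that is, $\ln(s/r)\ge\ln(1/\rho)-O(\theta)$. Since $\lambda<1+\gamma$, this contradicts \eqref{eq:sum} for small $\theta$.

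So $\A$ is close. Then \eqref{eq:close} gives $x\ge(1-3\theta)I$, and adding \eqref{eq:close} and \eqref{eq:score} gives
\[
0\le m\ln(s/r)\le(\lambda-1)(I-x)+O(\theta)I.
\]
Hence $|x-I|=O(\theta)I$ and $\ln(s/r)=O(\theta)$. By \eqref{eq:close}, also $\ln(1/r)=O(\theta)$. Therefore $\ov(\A)\ge1-O(\theta)$.
\end{proof}

\subsection{Worst-case targets and labeled examples}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
For a), a count-minimal DFA $\A$ has $\ov(\A)=\rec(\A)$. Lemma~\ref{lem:occam} with $\beta=1/n$ gives $m\ln(1/\ov(\A))\le\len(n)+\ln n\le(1+\gamma)I$ for $n$ large enough, as required.

For b), choose $\rho<1-\varepsilon$ so near to $1-\varepsilon$ that $(1-\gamma)m_\varepsilon\le(1-\gamma/2)m^*$. With $N:=\lfloor(n-2n^{2/3})/\nu\rfloor$, condition \eqref{eq:regime} holds. By Theorem~\ref{thm:main}a), the learner reaches overlap $1-\varepsilon$ on the random target with probability $o(1)$. The accessible part of this target has at most $n$ states and $L\neq\emptyset$ w.h.p. Averaging yields the desired target.
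\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labeled}]
Let $a(H):=1-|H\triangle L|/U$. For $\rho=1/2$, we have $a(H)=\frac12+\corr(2\cdot\one_H-1,\B)$.

Below the threshold, we argue as for Theorem~\ref{thm:main}a), comparing the labeled sample with one whose labels are independent fair bits. The likelihood ratio is at most $2^m\le e^{(1-\gamma)I}$. So, for $\theta<\gamma$, the event that $\B\in\Typ$ and $a(H)\ge1/2+\theta$ has probability $o(1)$.

Above the threshold, a fixed language $K$ is consistent with the labeled sample with probability $a(K)^m$. The proofs of Lemmas~\ref{lem:occam} and~\ref{lem:key} therefore apply to consistent DFAs, with $a$ in place of $\rec$, and with ``close'' meaning $a\ge1/2+\theta$. For small $\theta$, inequality \eqref{eq:all} forces every consistent DFA $\A$ with $|\A|\le n$ to be close. Then \eqref{eq:close} gives $\ln(1/a(\A))\le4\theta\ln2$.
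\end{proof}

\subsection{Language minimality does not suffice}

By \eqref{eq:close}, a close DFA in $\Rec(\Pos,n)$ misses at most a fraction $4\theta I/m$ of $L$. We build a DFA that spends its states on excluding gaps of the sample, and so misses more than that. No DFA of $\Rec(\Pos,n)$ below it in the inclusion order can be close.

\begin{proof}[Proof of Theorem~\ref{thm:incl}]
Let $d$ be the integer with $n/(4\sigma)<\sigma^d\le n/4$, and let $k$ be the integer with
\[
\frac{\ln n}{10\sigma}<m\,\sigma^{-(d+k)}\le\frac{\ln n}{10}.
\]
By the bounds on $m$, we have $k=O(n^{1/3})$ and $\sigma^k\ge J:=\lceil\sqrt n\rceil$. Fix distinct words $y_1,\dots,y_J\in\Sigma^k$. For $u\in\Sigma^d$ and $j\le J$, the \emph{cell} $(u,j)$ is the set of words that begin with $uy_j$. The cells are pairwise disjoint.

Fix $\B\in\Typ$. Since $h=2n-2$, property \eqref{eq:density} shows that an example falls in a given cell with probability $(1+o(1))\sigma^{-(d+k)}$, uniformly over the cells. Each cell thus contains no example with probability at least $n^{-1/5}$. The numbers of examples in disjoint cells are negatively associated \cite{DR}. So, for a given $u$, all $J$ cells $(u,j)$ contain an example with probability at most $(1-n^{-1/5})^J\le\exp(-n^{3/10})$. Hence, w.h.p., for each $u$ there is a cell $(u,j(u))$ that contains no example.

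Let $\A_0$ accept exactly the words outside these $\sigma^d$ cells. It reads $u$ in a tree with fewer than $\sigma^d$ states. It then enters one of $J$ chains of $k$ states, which compares the next letters with $y_{j(u)}$. A mismatch leads to an accepting sink, and a full match leads to a rejecting sink, which is the only non-final state. This takes at most $n/4+Jk+2\le n$ states, so $\A_0\in\Rec(\Pos,n)$. Moreover,
\[
m\ln(1/\rec(\A_0))\ge m\,(1-\rec(\A_0))=(1+o(1))\,m\,\sigma^{d}\,\sigma^{-(d+k)}\ge\frac{n\ln n}{50\sigma^2}.
\]
The members of $\Rec(\Pos,n)$ have finitely many languages, so some language-minimal member $\A$ satisfies $\Lan(\A)\subseteq\Lan(\A_0)$. The displayed lower bound also holds for $\A$. Assume the conclusion of Lemma~\ref{lem:key}. If $\A$ were close, \eqref{eq:close} would give $m\ln(1/\rec(\A))\le4\theta I$, which is impossible for small $\theta$. So $\A$ is not close, and \eqref{eq:far} gives $\ov(\A)\le\rho+2\theta/\rho\le\rho+\varepsilon$.
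\end{proof}

\section{Conclusion}

We have determined, to first order, how many uniform positive examples are needed to learn a DFA over a fixed alphabet, both for random and for worst-case targets. In both cases word counting attains the optimum. Language minimality, which word counting was introduced to achieve, does not ensure any generalization on random targets even with superpolynomially many examples. The two criteria are thus far apart as learning principles, and this is a reason to invest in algorithms for word counting itself.

Our results are asymptotic, and we have not estimated the width of the transition. They also assume uniform sampling. We leave open which criterion is optimal when the examples follow an unknown distribution, and how near to the threshold an efficient learner can work.

\appendix

\section{Random targets are typical}\label{app:typical}

We prove Proposition~\ref{prop:typical}. Let $P$ be the transition matrix of the random walk on the target, that is, $P(q,q'):=|\{a\in\Sigma\mid q\cdot a=q'\}|/\sigma$. We use two known results. The first is McDiarmid's inequality \cite{McD}: if changing the $i$-th of several independent variables changes a function of them by at most $c_i$, then this function exceeds its mean by $z$ with probability at most $\exp(-2z^2/\sum_ic_i^2)$, and likewise for the lower tail. The second is a special case of the cutoff theorem of Bordenave, Caputo and Salez.

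\begin{theorem}[{\cite[Theorem 1]{BCS}, see also \cite[Theorem 4.1]{QS}}]\label{thm:bcs}
Fix $\sigma\ge2$ and $b>1$. Let each of $N$ vertices independently choose $\sigma$ distinct successors uniformly among all vertices, and let $\tilde P$ be the matrix of the simple random walk on this digraph. Then $\tilde P$ has w.h.p.\ a unique stationary distribution $\pi$, and $\max_q\|\tilde P^{\lceil b\log_\sigma N\rceil}(q,\cdot)-\pi\|_{\mathrm{TV}}$ tends to $0$ in probability.
\end{theorem}

\subsection{Local structure and mixing}

We often expose the transitions of the target one at a time, starting from some given states. An exposed transition is a \emph{collision} if it leads to a starting state or to a state already reached. Given the past, this has probability $j/N$, where $j$ is the number of such states. Let $r_0:=\lfloor\frac{\min(c,1)}{10}\log_\sigma N\rfloor$.

\begin{lemma}\label{lem:atom}
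W.h.p., $P^r(q,x)\le2\sigma^{-r}$ for all states $q,x$ and all $r\le r_0$.
\end{lemma}

\begin{proof}
A breadth-first search from $q$ to depth $r_0$ exposes $O(N^{1/10})$ transitions. It has two or more collisions with probability $O(N^{4/10-2})$. So, w.h.p., for every $q$ the exposed transitions form a tree rooted at $q$, plus at most one transition $e$. A path from $q$ to $x$ in this graph is determined by the number of times it uses $e$. Among the paths that do use $e$, the length increases strictly with this number. Hence at most two words of length $r$ lead from $q$ to $x$.
\end{proof}

\begin{lemma}\label{lem:mix}
The quantity $\max_{q,q'}\|P^{s_0}(q,\cdot)-P^{s_0}(q',\cdot)\|_{\mathrm{TV}}$ tends to $0$ in probability.
\end{lemma}

\begin{proof}
Let $Z$ be the set of states whose $\sigma$ successors are not distinct. As $\E|Z|\le\sigma^2$, we have $|Z|\le\ln N$ w.h.p. For each state of $Z$, redraw its successors as a uniform tuple of distinct states. This produces the model of Theorem~\ref{thm:bcs}, with a matrix $\tilde P$ that agrees with $P$ outside the rows in $Z$.

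By Lemma~\ref{lem:atom}, the $P$-walk from any state visits $Z$ at some time between $r_0$ and $s_0$ with probability at most $2s_0|Z|\sigma^{-r_0}=o(1)$. So each row of $P^{s_0}$ is within $o(1)$ of the same row of $P^{r_0}\tilde P^{s_0-r_0}$. We have $s_0-r_0\ge\lceil(1+c/4)\log_\sigma N\rceil$ for $N$ large enough, and the distance to $\pi$ does not increase with time. By Theorem~\ref{thm:bcs}, all these rows are within $o(1)$ of $\pi$.
\end{proof}

Next, we show that the walk spreads over a linear number of states, by a standard two-walk computation (compare \cite{BCS,QS}). Given the target, consider the walk from a uniform starting state. Let $\mu_s$ be its law at time $s$. Let $\mu_s'(x)$ be the probability that it is in $x$ at time $s$ and has not repeated a state. Put $C_s:=\sum_x\mu_s'(x)^2$ and $e_s:=1-\sum_x\mu_s'(x)$. By Cauchy--Schwarz, every set $S$ satisfies
\begin{equation}\label{eq:spread}
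\mu_s(S)\le\sqrt{|S|\,C_s}+e_s.
\end{equation}

\begin{lemma}\label{lem:second}
For all $s$, we have $\E e_s\le(s+1)^2/N$ and $\E C_s\le2/N$.
\end{lemma}

\begin{proof}
Expose the transitions along the walk. Its first repetition is a collision, which gives the first bound.

The quantity $\E C_s$ is the probability that two independent walks on the same random target both have no repetition and end in the same state. Expose the first walk, with distinct states $y_0,\dots,y_s$. Suppose that the second walk has no repetition and ends in $y_s$. Let $j$ be the least index such that it is in $y_j$ at time $j$ and reads the same letters as the first walk from then on.

The case $j=0$ has probability at most $\sigma^{-s}/N$. Let $j\ge1$. The first walk has only one transition into $y_j$. By minimality of $j$, the $j$-th transition of the second walk is a different one. The second walk has not used it before, since it has no repetition. So this transition is not yet exposed, and it leads to $y_j$ with probability $1/N$. The remaining letters agree with probability $\sigma^{-(s-j)}$. Summing over $j$ gives at most $2/N$.
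\end{proof}

\begin{lemma}\label{lem:ordinary}
The expected number of states that are not ordinary is $O(N/T^4)$.
\end{lemma}

\begin{proof}
Fix $q\ne q'$. A breadth-first search from $\{q,q'\}$ to depth $T^2$ exposes $N^{o(1)}$ transitions, so it has two or more collisions with probability at most $N^{-2+o(1)}$. Otherwise, it consists of two disjoint trees and at most one more transition $e$, which leaves, say, the tree of $q$. Runs from $q'$ then stay in their own tree. A run from $q$ can enter that tree only through $e$, which prescribes its first letter. Thus $\meet_{T^2}(q,q')\le1/\sigma\le1/2$. So $q$ violates the first condition for being ordinary with probability at most $N^{-1+o(1)}$.

For a fixed $v\in\Sigma^{T^2}$, expose only the two runs on $v$. The equality $q\cdot v=q'\cdot v$ requires a collision, so it has probability $O(T^4/N)$. Hence $\E\sum_{q'}\meet_{T^2}(q,q')=O(T^4)$. By Markov's inequality, $q$ violates the second condition with probability $O(T^{-4})$.
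\end{proof}

\subsection{Expansion}

\begin{lemma}\label{lem:expand}
For all $\alpha,\beta\in(0,1/4)$, there is a constant $R$ such that, w.h.p., from every set of at least $\beta N$ states, at least $(\nu-\alpha)N$ states are reachable in at most $R$ steps.
\end{lemma}

\begin{proof}
Let $b:=10^{-4}$. The function $1-e^{-\sigma x}-x$ is positive on $(0,\nu)$, so it is at least some $2\zeta>0$ on $[b,\nu-\alpha]$. Decreasing $\beta$ only strengthens the claim. We may therefore assume that $\binom N{\lceil\beta N\rceil}\le\exp(\zeta^2N/\sigma)$, and consider only sets $S$ of size $\lceil\beta N\rceil$. Let $k_i$ be the number of states reachable from $S$ in at most $i$ steps.

First, let $\beta N\le k\le bN$ and $u:=\lfloor3k/2\rfloor$. The probability that some $k$ states, together with all their successors, lie in a set of $u$ states is at most
\[
\binom Nu2^u\Bigl(\frac uN\Bigr)^{2k}\le\Bigl(2e\Bigl(\frac uN\Bigr)^{1/3}\Bigr)^u\le2^{-u}\le2^{-\beta N}.
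\]
So, w.h.p., for every $S$ we have $k_{i+1}\ge3k_i/2$ whenever $k_i\le bN$.

Second, fix $S$ and run a breadth-first search from it. The successive transitions lead to independent uniform states $Y_1,Y_2,\dots$; we extend this sequence independently if the search stops. Let $D_j$ be the number of distinct values among $Y_1,\dots,Y_j$. Then $k_{i+1}\ge D_{\sigma k_i}$. For $bN\le k\le(\nu-\alpha)N$, we have
\[
\E D_{\sigma k}\ge N(1-e^{-\sigma k/N})\ge k+2\zeta N.
\]
By McDiarmid's inequality, $D_{\sigma k}<k+\zeta N$ has probability at most $\exp(-2\zeta^2N/\sigma)$. Take a union bound over $k$ and $S$. Then, w.h.p., for every $S$ we have $k_{i+1}\ge k_i+\zeta N$ whenever $bN\le k_i\le(\nu-\alpha)N$.

It thus suffices to take $R:=\lceil\log_{3/2}(1/\beta)\rceil+\lceil1/\zeta\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:typical}}

\begin{proof}
Condition (T1) holds w.h.p.\ by the limit law for the number of accessible states \cite{Grusho,CN}.

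For (T2), fix transitions that satisfy Lemma~\ref{lem:atom}, and note that $T^2\le r_0$ for $N$ large enough. The variables $f(x)$ are independent, with mean $0$ and variance $\kappa$. So the two averages in (T2) have means $0$ and $\kappa\,\meet_r(q,q')$. Changing whether $x$ is final changes each of them by at most $c_x:=P^r(q,x)+P^r(q',x)$. We have $c_x\le4\sigma^{-T}$ and $\sum_xc_x=2$, so $\sum_xc_x^2\le8\sigma^{-T}$. By McDiarmid's inequality, a deviation larger than $\sigma^{-T/4}$ has probability at most $2\exp(-\sigma^{T/2}/4)=N^{-\omega(1)}$. A union bound over $q$, $q'$ and $r$ shows that (T2) holds w.h.p.\ for any $\eta\ge\sigma^{-T/4}$.

For $t\ge s_0$, both the law of $B_t$ and $\mu_{s_0}$ are mixtures of rows of $P^{s_0}$. By Lemma~\ref{lem:mix}, there is a sequence $\eta_1\to0$ such that, w.h.p., these two laws are within total variation distance $\eta_1$, for all $t\ge s_0$ at once.

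For (T3), let $S$ be the set of states that are not ordinary. The probability that one of $B_t,\dots,B_{t+2T}$ lies in $S$ is then at most $\eta_1+\sum_{s=s_0}^{s_0+2T}\mu_s(S)$. By \eqref{eq:spread}, Cauchy--Schwarz, and Lemmas~\ref{lem:second} and~\ref{lem:ordinary}, each term satisfies
\[
\E\,\mu_s(S)\le\sqrt{\E|S|\cdot\E C_s}+\E e_s=O(T^{-2}).
\]
So the sum has mean $O(1/T)$, and it is at most $T^{-1/2}$ w.h.p. Both (T2) and (T3) therefore hold w.h.p.\ with $\eta:=\eta_1+T^{-1/2}+\sigma^{-T/4}$.

For (T4), Lemma~\ref{lem:second} and Markov's inequality give $C_{s_0}\le4/(\alpha N)$ with probability at least $1-\alpha/2$. Also, $e_{s_0}+\eta_1\le\alpha/2$ w.h.p. In that case, by \eqref{eq:spread}, any set $S$ with $\Pr[B_t\in S]\ge\alpha$ for some $t\geq s_0$ satisfies $\sqrt{4|S|/(\alpha N)}\ge\alpha/2$, that is, $|S|\ge\alpha^3N/16$. Lemma~\ref{lem:expand} with $\beta:=\alpha^3/16$ provides the constant $R$.

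In total, the four conditions fail with probability at most $\alpha/2+o(1)$.
\end{proof}

\end{document}
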